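\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}{\mathbf}
\renewcommand{\t}{^{\top}}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Computational Cost of Subspace Nonidentifiability\\ in Latent Position Random Graph Models}
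\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral embedding reduces the model-based nonidentifiability of a generalized random dot product graph to subspace nonidentifiability: an unknown orthogonal transformation inside each eigenspace. We study the cost of resolving this transformation when two graphs on unrelated vertex sets are compared, and find a dichotomy between eigenvalue multiplicities one and two. With distinct eigenvalues, we align the embeddings and test equality of the latent distributions at rate $n^{-1/2}$, up to a logarithm, in time polynomial in both $n$ and the rank. With multiplicity two, aligning the embeddings in their first $R\ge3$ moments is possible in polynomial time if and only if the closest vector problem in arbitrary lattices can be approximated in polynomial time within a polynomial factor. Any efficient test would solve the decision version of that problem. Under a standard worst-case assumption, therefore, no polynomial number of vertices suffices for an efficient two-graph test, although each model is easy to estimate and exhaustive search succeeds.
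\end{abstract}

\section{Introduction}

Networks that have to be compared often share no vertices. Latent position models \citep{hoff} give such a comparison a meaning: each vertex carries an unobserved draw from a distribution, and one asks whether the two distributions agree. For the generalized random dot product graph of \citet{rubin}, the usual procedure is to embed each graph by its leading eigenvectors, align the two point clouds, and apply a two-sample statistic.

\citet{atp} separated two obstacles to the alignment step. \emph{Model-based nonidentifiability} is the invariance of the graph law under the indefinite orthogonal group. \emph{Subspace nonidentifiability} is the freedom to choose a basis in each eigenspace. They proved that spectral embedding brings the first under control. They also asserted, without a formal statement, that the second cannot be controlled, and they left two-graph testing with repeated eigenvalues to future work.

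The obstacle is not statistical, since one can search over all bases. But the search is exponential in the rank $d$, and $d$ must grow if these models are to approximate general latent position graphs. The purpose of this paper is to decide when the search can be avoided. Our results are as follows.
\begin{enumerate}
\item With distinct eigenvalues, alignment and testing take polynomial time, for all latent distributions (Theorem \ref{thm:easy}).
\item With eigenvalues of multiplicity two, any test on $n$ vertices approximates the distance from a point to an arbitrary lattice within a factor $\sqrt n\,\mathrm{poly}(d)$ (Theorem \ref{thm:hard}).
\item For multiplicity two and moments of fixed order, lattices are the only obstruction: efficient alignment is equivalent to approximating the closest vector problem (Theorem \ref{thm:equiv}).
\end{enumerate}

The \emph{two-graph hypothesis testing} problem in this form is due to \citet{tang}, who assumed fixed rank and distinct eigenvalues. \citet{atp2} allow repeated and negative eigenvalues. They estimate the alignment by optimal transport, and prove that their algorithm converges when started near the global optimum. Theorem \ref{thm:hard} shows that no efficient method should be expected to work globally. \citet{dan} studies how many unaligned graphs a test needs and which subgraph counts have power.

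The \emph{alignment} problem is not trivial even with distinct eigenvalues, because $2^d$ choices of signs remain. Choosing them by coordinatewise medians can invalidate the test \citep{chung}. Exact eigendecompositions with simple spectrum can be canonicalized \citep{hordan}, and isomorphism of deterministic graphs takes polynomial time for \emph{every} bounded multiplicity \citep{bgm}. For sampled graphs the boundary turns out to lie between one and two. We know of no earlier polynomial-time guarantee for the signs in growing rank that covers all latent distributions, and no earlier lower bound for this test based on a worst-case lattice problem.

\subsection{Notation}
Matrices are bold, $\|\cdot\|$ is the Euclidean, Hilbert or spectral norm, and $\ipq=\mathrm{diag}(\bs I_p,-\bs I_q)$. If $X\sim F$, then $\bs WF$ is the law of $\bs WX$. We put $\T=\R/\Z$ and $\e(\theta)=\exp(2\pi i\theta)$, and $\|\theta\|_\T$ is the distance to the nearest integer point. The letters $C,c$ denote positive absolute constants unless stated otherwise. Real computations are carried out to polynomially many bits.

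\section{Setting}

\begin{definition}[\citealp{rubin}]
Let $d=p+q$, and let $F$ be a distribution on $\R^d$ with $x\t\ipq y\in[0,1]$ for all $x,y$ in its support. We write $(\bs A,\bs X)\sim GRDPG(n,F)$ if the rows $X_1,\dots,X_n$ of $\bs X$ are iid from $F$ and, given $\bs X$, the symmetric matrix $\bs A$ has independent entries $\bs A_{ij}\sim\mathrm{Bernoulli}(X_i\t\ipq X_j)$ for $i\le j$.
\end{definition}

We assume that $\bs\Delta=\E XX\t$ is invertible. The adjacency spectral embedding is $\hat{\bs X}=\bs{U_A}|\bs{\Lambda_A}|^{1/2}$, formed from the $p$ largest and $q$ smallest eigenvalues of $\bs A$ in decreasing order. The empirical distribution of its rows is $\hat F_X$.

\subsection{Model-Based Nonidentifiability}
Call $F$ and $\bs QF$ \emph{equivalent} when $\bs Q\in O(p,q)$. They generate the same graph law. Write $\bs\Delta^{1/2}\ipq\bs\Delta^{1/2}=\bs V\bs\Lambda\bs V\t$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The map $x\mapsto|\bs\Lambda|^{1/2}\bs V\t\bs\Delta^{-1/2}x$ is the limiting change of coordinates found by \citet{atp}. It belongs to $O(p,q)$ and turns the second moment matrix into $|\bs\Lambda|$. We therefore take every distribution to be \emph{normalized}, meaning that $\bs\Delta=|\bs\Lambda|$.

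\subsection{Subspace Nonidentifiability}
Suppose $F$ and $\bs QF$ are both normalized, with $\bs Q\in O(p,q)$. Then $\bs Q\bs\Lambda\bs Q^{-1}$ is the eigenvalue matrix of $\bs QF$, so $\bs Q$ commutes with $\bs\Lambda$. Hence $\bs Q$ lies in
\[
\G(F)=O(m_1)\times O(m_2)\times\cdots,
\]
where the $m_j$ are the multiplicities of the eigenvalues. This group has dimension $D(F)=\sum_jm_j(m_j-1)/2$. We say that $F$ has \emph{multiplicity} $\max_jm_j$, and that it has \emph{gap} $\gamma$ if distinct values among $0,\lambda_1,\dots,\lambda_d$ differ by at least $\gamma$.

Following \citet{tang} and \citet{atp2}, we compare distributions by maximum mean discrepancy \citep{gretton}. The Gaussian kernel $\exp(-\|x-y\|^2/2)$ has feature map
\[
\psi(x)=e^{-\|x\|^2/2}\big(x^{\otimes r}/\sqrt{r!}\big)_{r\ge0},\qquad \|\psi(x)\|=1,\qquad\|\psi(x)-\psi(y)\|\le\|x-y\|.
\]
For $R\le\infty$, let $\mmd_R(F,G)$ be the norm of the part of $\int\psi\,dF-\int\psi\,dG$ with $r\le R$. It increases with $R$ and is unchanged when one orthogonal matrix is applied to both arguments. Set
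\[
\rho_R(F,G)=\min_{\bs W\in O(p)\times O(q)}\mmd_R(F,\bs WG).
\]
The Gaussian kernel is characteristic, so $\rho_\infty(F,G)=0$ exactly when $F$ and $G$ are equivalent.

We observe independent graphs $\bs A_1$ and $\bs A_2$ from $GRDPG(n,F_X)$ and $GRDPG(n,F_Y)$. The common signature $(p,q)$ and a common gap $\gamma$ are known. The null hypothesis $H_0$ is that $F_X$ and $F_Y$ are equivalent.

\begin{definition}
An \emph{$(R,\eps)$-test} accepts with probability at least $3/4$ under $H_0$, and rejects with probability at least $3/4$ when $\rho_R(F_X,F_Y)\ge\eps$. An \emph{$(R,\eps)$-aligner} returns the two embeddings and a matrix $\bs W\in O(p)\times O(q)$ such that, under $H_0$, $\mmd_R(\hat F_X,\bs W\hat F_Y)\le\eps$ with probability at least $3/4$. For fixed $R$, either procedure is \emph{efficient} on a class of distributions if it runs in randomized time $\mathrm{poly}(n)$ and meets its guarantee on the class whenever $n$ exceeds some polynomial in $d$, $1/\gamma$ and $1/\eps$.
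\end{definition}

\subsection{The Closest Vector Problem}
An instance consists of a nonsingular $\bs B\in\Z^{k\times k}$ and a target $t\in\Z^k$. Let $\mathcal L=\bs B\Z^k$. The problem $\mathrm{CVP}_g$ asks for a point of $\mathcal L$ within $g\cdot\dist(t,\mathcal L)$ of $t$. In its decision version $\mathrm{GapCVP}_g$, an integer $r\ge1$ is also given, and one must distinguish $\dist(t,\mathcal L)\le r$ from $\dist(t,\mathcal L)>gr$. We write $s$ for the bit length of the instance. The factor $g=2^{k/2}$ is attainable in polynomial time \citep{babai}.

\begin{assumption}\label{ass}
There is no constant $a$ for which $\mathrm{GapCVP}_{s^a}$ has a randomized polynomial-time algorithm.
\end{assumption}

This is a worst-case assumption. Its failure would break learning with errors at some inverse polynomial noise rate, and would hence give polynomial-factor approximations to the length of the shortest vector in every lattice \citep{regev,blprs}. Our theorems are unconditional, and the assumption enters only in Section \ref{sec:app}.

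\section{What Each Graph Reveals on Its Own}

We first record that, whatever its multiplicity, $F$ is easy to estimate up to $\G(F)$. The argument is standard, but we need its dependence on $d$ and $\gamma$.

\begin{lemma}\label{lem:ase}
Let $F$ have gap $\gamma$, and suppose $\eta:=C_0\sqrt d\,\gamma^{-3}\sqrt{\log n/n}\le1$ for a large constant $C_0$. With probability at least $1-3/n$, the embedding eigenvalues of $\bs A/n$ are within $\gamma/8$ of $\lambda_1,\dots,\lambda_d$, and some $\bs W\in\G(F)$ satisfies
\begin{equation}\label{eq:ase}
n^{-1/2}\|\hat{\bs X}-\bs X\bs W\t\|_F\le\eta/2.
\end{equation}
On the same event, $\mmd_\infty(\hat F_X,\bs WF)\le\eta$ for every orthogonal $\bs W$ satisfying \eqref{eq:ase}.
\end{lemma}

\begin{proof}
On the support of $F$ we have $x\t|\bs\Lambda|x=\E(x\t\ipq X)^2\le1$. Hence $\sum_j\lambda_j^2\le1$ and $\||\bs\Lambda|^{-1/2}x\|\le1/\gamma$. Put $\bs\Phi=n^{-1/2}\bs X|\bs\Lambda|^{-1/2}$ and $\delta=\gamma^{-2}\sqrt{\log n/n}$.

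By the bounded differences inequality, an average of $n$ iid Hilbert space vectors of norm at most $b$ is within $Cb\sqrt{\log n/n}$ of its mean, except with probability $1/n$. Apply this twice. We get $\|\bs\Phi\t\bs\Phi-\bs I\|_F\le C\delta$, and the empirical law of the $X_i$ is within $\eta/2$ of $F$ in $\mmd_\infty$. Except with further probability $1/n$, we have $\|\bs A/n-\bs\Phi\bs\Lambda\bs\Phi\t\|\le Cn^{-1/2}$ \citep[Corollary 4.4.8]{vershynin}.

The matrix $\bs U=\bs\Phi(\bs\Phi\t\bs\Phi)^{-1/2}$ has orthonormal columns and satisfies $\|\bs U-\bs\Phi\|_F\le C\delta$. So $\|\bs A/n-\bs U\bs\Lambda\bs U\t\|\le C\delta\le\gamma/8$. Weyl's inequality gives the eigenvalue claim, and also $\||\bs{\Lambda_A}/n|^{1/2}-|\bs\Lambda|^{1/2}\|\le C\delta/\sqrt\gamma$. The Davis--Kahan theorem \citep[Theorem 2]{yws}, applied to each eigenspace, gives $\bs W\in\G(F)$ with $\|\bs{U_A}-\bs U\bs W\t\|_F\le C\sqrt d\,\delta/\gamma$. Since $\bs W$ commutes with $\bs\Lambda$, \eqref{eq:ase} follows. The last claim holds because $\psi$ is $1$-Lipschitz.
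\end{proof}

\section{Computational Results}

\subsection{Distinct Eigenvalues}

The cost of the next algorithm depends on the dimension of $\G(F_X)$, and not on the number of its connected components.

\begin{theorem}\label{thm:easy}
Suppose $Cd\gamma^{-3}\sqrt{\log n/n}\le\eps\le1$. There is a randomized algorithm that, with probability at least $1-C/n$, runs in time $\mathrm{poly}(n)\,(Cd^2/\eps)^{D(F_X)}$ and returns $\bs W\in O(p)\times O(q)$ such that $\mmd_\infty(\hat F_X,\bs W\hat F_Y)$ is at most $\eps/2$ under $H_0$, and exceeds $\eps/2$ if $\rho_\infty(F_X,F_Y)\ge\eps$. With distinct eigenvalues the time is $\mathrm{poly}(n)$.
\end{theorem}

The main step finds the signs. It combines the sampling of linear equations over $\F_2$ \citep{bk} with a bit-by-bit computation of Fourier weights like that of \citet{km}. For $\sigma\in\F_2^d$, put $\bs S_\sigma=\mathrm{diag}((-1)^{\sigma_j})$.

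\begin{lemma}\label{lem:sign}
Let $F,G$ be empirical distributions of $n$ points in $\R^d$, and let $\omega\le1/2$ be given. Suppose $\min_\sigma\mmd_\infty(F,\bs S_\sigma G)\le\omega$. In time $\mathrm{poly}(n,d,1/\omega)$ one can find, with probability at least $1/2$, a vector $\sigma$ with $\mmd_\infty(F,\bs S_\sigma G)\le7\sqrt d\,\omega$.
\end{lemma}

\begin{proof}
For $a\in\F_2^d$, let $\psi_a$ consist of the tensor coordinates of $\psi$ in which each index $j$ occurs with parity $a_j$. Then $\psi_a(\bs S_\sigma x)=(-1)^{a\cdot\sigma}\psi_a(x)$, and
\begin{equation}\label{eq:product}
\langle\psi_a(x),\psi_a(y)\rangle=e^{-(\|x\|^2+\|y\|^2)/2}\prod_{j:a_j=0}\cosh(x_jy_j)\prod_{j:a_j=1}\sinh(x_jy_j).
\end{equation}
Put $u_a=\int\psi_a\,dF$, $v_a=\int\psi_a\,dG$ and $w_a=\|u_a\|^2+\|v_a\|^2$, so that $\sum_aw_a\le2$. To $a$ attach the equation $a\cdot\sigma=0$ if $\langle u_a,v_a\rangle\ge0$, and $a\cdot\sigma=1$ otherwise. Let $V(\sigma)$ be the sum of $w_a$ over the equations that $\sigma$ violates.

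We have $\mmd_\infty^2(F,\bs S_\sigma G)=\sum_a\|u_a-(-1)^{a\cdot\sigma}v_a\|^2$. A violated equation contributes between $w_a$ and $2w_a$. A satisfied equation contributes no more than it does for a minimizer $\sigma^*$. Therefore
\[
V(\sigma^*)\le\omega^2,\qquad\mmd_\infty^2(F,\bs S_\sigma G)\le\omega^2+2V(\sigma).
\]

Make $T=\lceil1/(4\omega^2)\rceil$ independent draws. Each yields equation $a$ with probability $w_a/2$, and nothing with the remaining probability. The chance that $\sigma^*$ violates a drawn equation is at most $T\omega^2/2\le1/4$. The chance that some $\sigma$ with $V(\sigma)>8(d+2)\omega^2$ violates none is at most $2^de^{-(d+2)}<1/4$. Outside these events, Gaussian elimination finds a solution, and its squared discrepancy is at most $(16d+33)\omega^2\le49d\omega^2$.

It remains to draw from the $2^d$ equations efficiently. Summing \eqref{eq:product} over $a_j$ replaces the $j$th factor by $e^{x_jy_j}$. So the total weight of all $a$ with a given prefix is a sum of $2n^2$ explicit products, and $a$ can be drawn one bit at a time. The inner product $\langle u_a,v_a\rangle$ is computed from \eqref{eq:product} as well.
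\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Put $\omega=\eps/(14\sqrt d)$, so that $\eta\le\omega/4$. Work on the events of Lemma \ref{lem:ase} for both graphs. Grouping consecutive eigenvalues of $\bs A_1/n$ that differ by less than $\gamma/2$ recovers the blocks of $\G(F_X)$.

Each element of $\prod_jSO(m_j)$ is the exponential of a skew-symmetric matrix with $D(F_X)$ free entries in $[-\pi,\pi]$, and the exponential is $1$-Lipschitz on such matrices. A grid on these entries gives a net of spectral radius $\omega/(2\sqrt d)$ and size at most $(Cd^2/\eps)^{D(F_X)}$. For each $\bs W'$ in the net, run Lemma \ref{lem:sign} $\lceil\log_2n\rceil$ times on $\hat F_X$ and $\bs W'\hat F_Y$. Among the identity and the matrices $\bs S_\sigma\bs W'$ found, return one of least discrepancy.

Under $H_0$, some $\bs W^*\in\G(F_X)$ has discrepancy at most $2\eta$. It is a sign matrix times an element of $\prod_jSO(m_j)$. The rows of $\hat{\bs Y}$ have mean norm at most $\sqrt d$, so replacing that element by the nearest net point costs at most $\omega/2$. Lemma \ref{lem:sign} applies at this net point and gives discrepancy at most $7\sqrt d\,\omega=\eps/2$, except with probability $1/n$. If instead $\rho_\infty(F_X,F_Y)\ge\eps$, every element of $O(p)\times O(q)$ has discrepancy at least $\eps-2\eta>\eps/2$.
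\end{proof}

\subsection{Repeated Eigenvalues}

The hard models are geometric graphs on a torus whose latent density is a trigonometric polynomial.

\begin{definition}
A \emph{cubic system} in $x\in\T^N$ is a list of congruences $w_\ell\cdot x\equiv b_\ell\pmod1$, $1\le\ell\le M\le N$. Here each $w_\ell\in\Z^N$ has $\|w_\ell\|_1=3$, and no two of the $w_\ell$ are equal up to sign. The \emph{error} of $x$ is $\max_\ell\|w_\ell\cdot x-b_\ell\|_\T$.
\end{definition}

Let $d=2N+1$ and $r_j^2=(N+1-j)/(N(N+1))$, and identify $\R^d$ with $\R\times\mathbb C^N$. Given a cubic system, let $F_b$ be the law of
\[
X=\big(2^{-1/2},\,r_1\e(\theta_1),\dots,r_N\e(\theta_N)\big),
\]
where $\theta\in\T^N$ has density
\[
f_b(\theta)=1+\frac1{2M}\sum_{\ell=1}^M\cos2\pi(w_\ell\cdot\theta-b_\ell)\in[1/2,3/2].
\]
Since $\sum_jr_j^2=1/2$, we have $\|X\|=1$ and $X\t X'\in[0,1]$. The only nonzero Fourier coefficients of $f_b$ are at $0$ and $\pm w_\ell$, with $\E\,\e(w_\ell\cdot\theta)=\e(b_\ell)/(4M)$. Moments of order at most two do not involve the frequencies $\pm w_\ell$. Hence
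\[
\bs\Delta=\tfrac12\,\mathrm{diag}(1,r_1^2,r_1^2,\dots,r_N^2,r_N^2).
\]
So $F_b$ is normalized, with signature $(d,0)$, multiplicity two and gap $d^{-2}$. Let $\mathcal H_d$ be the family of all these distributions. We write $F_0$ for the member with the same $w_\ell$ and with $b=0$.

\begin{theorem}\label{thm:hard}
Let $d\ge Cs^3$ be odd, let $n\ge1$, and put $g=\lceil200s\sqrt n\rceil$.
\begin{enumerate}
\item[(a)] Given a $(3,d^{-8})$-test for $\mathcal H_d$ on $n$ vertices, every instance of $\mathrm{GapCVP}_g$ of length $s$ can be decided with error probability at most $0.3$, using one call to the test and $\mathrm{poly}(n,d)$ further time.
\item[(b)] Given a $(3,d^{-8})$-aligner for $\mathcal H_d$ on $n\ge d^{30}$ vertices, every instance of $\mathrm{CVP}_g$ of length $s$ can be solved with probability at least $2/3$, using $O(s)$ calls and $\mathrm{poly}(n,d)$ further time.
\end{enumerate}
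\end{theorem}

We need two lemmas. The first writes a lattice instance as a cubic system. The lattice has exponentially large entries, but the errors are distorted only polynomially.

\begin{lemma}\label{lem:encode}
Given $(\bs B,t)$ of length at most $s$, positive integers $r,g\le2^{2s}$ and $N\ge Cs^3$, one can construct in polynomial time a cubic system in $N$ variables with the following properties.
\begin{enumerate}
\item[(i)] If $\dist(t,\mathcal L)\le r$, some $x$ has error at most $2k/g$.
\item[(ii)] From any $x$ with error at most $1/(8N)$, one can compute in polynomial time a point of $\mathcal L$ within $gr/2$ of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first allow large coefficients. Put $K=gr|\det\bs B|$, so that $K\bs B^{-1}$ is an integer matrix. Let $J,J'\ge0$ be the least integers with $2^J\ge k|\det\bs B|$ and $2^{J'}\ge k\|\bs B\|_F$. For $y\in\T^k$ and each $i\le k$, impose
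\begin{equation}\label{eq:system}
2^jy_i\equiv0\quad(0\le j\le J),\qquad 2^j(K\bs B^{-1}y)_i\equiv2^j(\bs B^{-1}t)_i\quad(0\le j\le J').
\end{equation}
If $t-\xi\in\mathcal L$ and $\|\xi\|\le r$, take $y=\xi/K$. The second family holds exactly, and the first holds within $2^Jr/K\le2k/g$.

Conversely, suppose \eqref{eq:system} holds within $1/4$. We use repeatedly that $\|2a\|_\T=2\|a\|_\T$ when $\|a\|_\T\le1/4$. The first family shows that $y$ has a real representative with $\|y\|_\infty\le2^{-J}/4$, so $\|Ky\|\le gr/4$. The second shows that $\bs B^{-1}(t-Ky)$ is within $2^{-J'}/4$ of some $z\in\Z^k$ in every coordinate. Then $\|t-\bs Bz\|\le gr/4+1/4\le gr/2$, and $z$ is found by rounding.

We now make the system cubic. It has $O(ks)$ congruences, with coefficients less than $2^h$ in absolute value, where $h=O(s)$ by Hadamard's inequality. Introduce variables $x_{i,j}$, $0\le j<h$, standing for $2^jy_i$, together with the congruences
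\begin{equation}\label{eq:double}
2x_{i,j}-x_{i,j+1}\equiv0\qquad(0\le j<h-1).
\end{equation}
By binary expansion, each congruence of \eqref{eq:system} reads $a_1+\dots+a_T\equiv b$, where every $a_\nu$ is one of the $\pm x_{i,j}$ and $T=O(kh)$. Append the terms $x_{1,0}$ and $-x_{1,0}$, so that $T\ge3$. Using fresh variables $z_1,\dots,z_T$, replace this congruence by
\begin{equation}\label{eq:cycle}
z_\nu+a_\nu-z_{\nu+1}\equiv0\quad(\nu<T),\qquad z_T+a_T-z_1\equiv b.
\end{equation}
The result is a cubic system with $O(k^2s^2)=O(s^3)$ variables and no more congruences than variables. Add unused variables to reach $N$. Any $y$ extends to a solution with the same error, by satisfying everything exactly except the last congruence of each cycle \eqref{eq:cycle}. This proves (i).

For (ii), let $x$ have error $\delta\le1/(8N)$. Reading \eqref{eq:double} forwards would amplify the error by $2^h$, so we read it backwards. Put $x'_{i,h-1}=x_{i,h-1}$, and let $x'_{i,j}$ be the solution of $2x'_{i,j}\equiv x'_{i,j+1}$ nearest to $x_{i,j}$. By induction,
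\[
\|x'_{i,j}-x_{i,j}\|_\T\le\tfrac12\big(\delta+\|x'_{i,j+1}-x_{i,j+1}\|_\T\big)\le\delta .
\]
With $y_i=x'_{i,0}$ we have $x'_{i,j}\equiv2^jy_i$ exactly. Summing \eqref{eq:cycle} shows that $y$ satisfies \eqref{eq:system} within $2T\delta\le1/4$.
\end{proof}

The second lemma turns any good orthogonal alignment into a solution of the system.

\begin{lemma}\label{lem:decode}
From any $\bs V\in O(d)$ with $\mmd_3(F_b,\bs VF_0)\le\delta$, one can compute in polynomial time an $x\in\T^N$ with error at most $640d^6\delta$.
\end{lemma}

\begin{proof}
For distributions on the unit sphere, the moment tensors of order two or three differ in Frobenius norm by at most $\sqrt{6e}<5$ times $\mmd_3$. Thus $\|\bs\Delta\bs V-\bs V\bs\Delta\|_F\le5\delta$. The gap is $d^{-2}$, so $\bs V$ is within $5d^2\delta$ of its block-diagonal part in Frobenius norm. Let $\bs W\in\G(F_0)$ be a blockwise polar factor of that part. It is a nearest orthogonal matrix to it, so $\|\bs V-\bs W\|_F\le10d^2\delta$. Hence $\mmd_3(F_b,\bs WF_0)\le11d^2\delta$.

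On the $j$th plane, $\bs W$ acts as $z\mapsto\e(x_j)z$ or $z\mapsto\e(x_j)\bar z$. This defines $x$. Let $\mu_\ell$ be the cubic monomial with a factor $z_j^{w_{\ell j}}$ for each $w_{\ell j}>0$ and a factor $\bar z_j^{\,|w_{\ell j}|}$ for each $w_{\ell j}<0$. Its coefficient tensor has norm $2^{3/2}$, so its means under $F_b$ and $\bs WF_0$ differ by at most $160d^2\delta$.

Under $F_b$ the mean is $\tau_\ell\e(b_\ell)$, where $\tau_\ell=\prod_jr_j^{|w_{\ell j}|}/(4M)\ge1/(4d^4)$. The reflections in $\bs W$ change the signs of some entries of $w_\ell$, and each Fourier coefficient of $f_0$ at a nonzero frequency is $1/(4M)$ or $0$. So under $\bs WF_0$ the mean is $\tau_\ell\e(w_\ell\cdot x)$ or $0$. In both cases the two means differ by at least $\tau_\ell\|w_\ell\cdot x-b_\ell\|_\T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We may assume $g\le2^s$, since otherwise the algorithm of \citet{babai} applies. Build the system of Lemma \ref{lem:encode} with $N=(d-1)/2$, and generate graphs from $F_X=F_0$ and $F_Y=F_b$. Rejection sampling does this in time $\mathrm{poly}(n,d)$, to within $0.01$ in total variation on the pair of graphs.

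Suppose $\dist(t,\mathcal L)\le r$. Take $x$ as in Lemma \ref{lem:encode}(i) and put $b'_\ell=w_\ell\cdot x$. Then $f_{b'}(\theta)=f_0(\theta-x)$, so $F_{b'}$ is a rotation of $F_0$, and the pair $(F_0,F_{b'})$ satisfies $H_0$ \emph{exactly}. Also $|f_b-f_{b'}|\le2\pi k/g$ and $f_{b'}\ge1/2$, so the Kullback--Leibler divergence of $f_b$ from $f_{b'}$ is at most $2(2\pi k/g)^2$. By Pinsker's inequality, samples of size $n$ from the two densities are within $2\pi k\sqrt n/g<0.04$ in total variation. The same holds for the graphs. So any guarantee that holds with probability $3/4$ under $H_0$ holds for our graphs with probability at least $0.7$.

(a) By the last paragraph, the test accepts with probability at least $0.7$ when $\dist(t,\mathcal L)\le r$. If $\dist(t,\mathcal L)>gr$, no $x$ has error at most $1/(8N)$, by Lemma \ref{lem:encode}(ii). Lemma \ref{lem:decode} then gives $\rho_3(F_0,F_b)\ge1/(2560d^7)\ge d^{-8}$, and the test rejects with probability at least $0.74$.

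(b) The case $t\in\mathcal L$ is linear algebra. Otherwise try $r=1,2,4,\dots,2^s$. One of these satisfies $\dist(t,\mathcal L)\le r\le2\dist(t,\mathcal L)$, and for it the aligner returns $\bs W$ with $\mmd_3(\hat F_X,\bs W\hat F_Y)\le d^{-8}$ with probability at least $0.7$.

We generated the latent positions ourselves, so we can compute the orthogonal matrices $\bs W_X,\bs W_Y$ that minimize the left side of \eqref{eq:ase} for the two graphs. Since $n\ge d^{30}$, we have $\eta\le d^{-8}$. By Lemma \ref{lem:ase}, $\bs V=(\bs W\bs W_Y)\t\bs W_X$ satisfies $\mmd_3(F_b,\bs VF_0)\le3d^{-8}$, except with further probability $6/n$. Lemma \ref{lem:decode} gives an $x$ with error at most $1920d^{-2}\le1/(8N)$. Lemma \ref{lem:encode}(ii) gives a lattice point within $gr/2\le g\cdot\dist(t,\mathcal L)$ of $t$. Return the best point found over all $r$.
\end{proof}

\subsection{Equivalence with the Closest Vector Problem}

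\begin{theorem}\label{thm:equiv}
Fix $3\le R<\infty$. An efficient aligner for all distributions of multiplicity at most two exists if and only if $\mathrm{CVP}_{s^a}$ has a randomized polynomial-time algorithm for some constant $a$.
\end{theorem}

Once we know which planes to reflect, finding the rotation angles is a closest vector problem. The difficulty is that there are exponentially many sets of reflections. We descend through a chain of subgroups, as in \citet{luks}. Every step inflates the noise by a polynomial factor, so the chain must have length bounded independently of $d$.

\begin{proof}
An efficient aligner gives a lattice algorithm by Theorem \ref{thm:hard}(b), with $n$ a sufficiently large power of $d$. Conversely, suppose we have the lattice algorithm, repeated until its failure probability is negligible. Assume $H_0$ and the events of Lemma \ref{lem:ase}. In this proof, $A\lesssim B$ means $A\le(d\log n)^CB$, where $C$ may depend on $R$ and $a$. Every such bound is known to the algorithm and can serve as a threshold.

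\emph{Step 1: monomials.} Recover the blocks as in Theorem \ref{thm:easy}, and let $\kappa$ be their number. Identify the $j$th block with a complex coordinate $z_j$, placing each one-dimensional block on the real axis. For $x\in\T^\kappa$ and $\sigma\in\{\pm1\}^\kappa$, let $\bs W(x,\sigma)$ conjugate $z_j$ when $\sigma_j=-1$ and then multiply it by $\e(x_j)$.

A monomial $\mu=\prod_jz_j^{a_j}\bar z_j^{\,b_j}$ of degree at most $R$ has weight $w(\mu)=(a_j-b_j)_j$. Let $\sigma\mu$ be obtained by swapping $a_j$ and $b_j$ when $\sigma_j=-1$. Each orbit of this action involves at most $R$ of the signs. Let $u(\mu)$ and $v(\mu)$ be the means of $e^{-\|z\|^2/2}\mu(z)$ under $\hat F_X$ and $\hat F_Y$. They are bounded in terms of $R$. Up to polynomial factors, $\mmd_R(\hat F_X,\bs W(x,\sigma)\hat F_Y)$ equals
\begin{equation}\label{eq:disc}
\max_\mu\big|u(\mu)-\e(w(\mu)\cdot x)\,v(\sigma\mu)\big|.
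\end{equation}
For each one-dimensional block, add formal copies of $z_j^2$ and $\bar z_j^2$ with $u=v=1$. By Lemma \ref{lem:ase}, some $(x^*,\sigma^*)$ makes \eqref{eq:disc} at most $\zeta^2$, for a known $\zeta$ with $1/n\le\zeta\lesssim\sqrt\eta$. We take $n$ large enough that $\zeta\le1$.

It suffices to find $(x,\sigma)$ for which \eqref{eq:disc} is $\lesssim\zeta$. The formal monomials then let us round $x_j$ to $\{0,1/2\}$ on the one-dimensional blocks, at cost $\lesssim\zeta$. This gives an element of $\G(F_X)$ whose discrepancy is below $\eps$ once $n\ge\mathrm{poly}(d,1/\gamma,1/\eps)$.

\emph{Step 2: moduli.} Let $P\lesssim1$ be the number of monomials. Shift a grid of spacing $4P\zeta$ on the real line so that no $|u(\mu)|$ is within $\zeta^2$ of a grid point. Color $\mu$ once by the cell containing $|u(\mu)|$, and once by the cell containing $|v(\mu)|$. Then $\sigma^*$ carries one coloring to the other.

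The $\sigma$ with this property form a coset of the group $E$ of sign vectors that preserve the first coloring. We compute this coset by enumeration on each orbit, followed by linear algebra over $\F_2$. After applying one of its elements to $\hat F_Y$, we may assume that the colorings agree and that $\sigma^*\in E$.

Let $\I$ be the set of monomials whose cell lies in $[\zeta,\infty)$. It is $E$-invariant, and for $\sigma\in E$ the other monomials contribute $\lesssim\zeta$ to \eqref{eq:disc}. On $\I$, write $u=|u|\e(\beta)$ and $v=|v|\e(\alpha)$, with $\alpha,\beta\in\T^\I$. The group $E$ acts on $\T^\I$ by permuting coordinates. It preserves the range of the integer matrix $\bs L$ with rows $w(\mu)$, $\mu\in\I$, because $w(\sigma\mu)\cdot x=w(\mu)\cdot(\sigma x)$. We have $\|\beta-\sigma^*\alpha-\bs Lx^*\|_\T\lesssim\zeta$. Any $x$ and $\sigma\in E$ satisfying such a bound make \eqref{eq:disc} $\lesssim\zeta$.

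\emph{Step 3: the lattice queries.} Let $\K_0=(2^{-R}\Z/\Z)^\I$. For a subgroup $\K\subseteq\K_0$ and $c\in\T^\I$, define the subadditive function
\[
|c|_\K=\min_{\tau\in\K,\ x\in\T^\kappa}\|c-\tau-\bs Lx\|_\T ,
\]
and write $|c|$ when $\K=\{0\}$. Lift $\K$ to a lattice in $\R^\I$ and project it onto the orthogonal complement of the range of $\bs L$. The result is a rational lattice, and $|c|_\K$ is its distance from the projection of a lift of $c$. Adjoining the columns of $\bs L$ makes it full rank without changing that distance. Round $c$ to multiples of $1/n$ and clear denominators. We obtain a closest vector instance of length $\lesssim1$. So whenever $|c|_\K\lesssim\zeta$, we can find $\tau\in\K$ and $x$ with $\|c-\tau-\bs Lx\|_\T\lesssim\zeta$.

Let $\K_{j+1}$ be generated by $2\K_j$ and all $(1-\sigma)\K_j$ with $\sigma\in E$. These groups are $E$-invariant and decreasing, and generators are computable in polynomial time. We claim that $\K_{2R}=\{0\}$. On each orbit, $E$ acts through at most $R$ commuting involutions $\sigma_i$. There, $\K_{2R}$ is spanned by images of $\K_0$ under products of $2R$ factors, each equal to $2$ or to some $1-\sigma_i$. Since $(1-\sigma_i)^2=2(1-\sigma_i)$, every such product is divisible by $2^R$, and the claim follows.

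We will compute cosets $\Sigma_0,\dots,\Sigma_{2R}$ of subgroups of $E$ such that
\begin{equation}\label{eq:inv}
\sigma^*\in\Sigma_j,\qquad|\beta-\sigma\alpha|_{\K_j}\lesssim\zeta\quad\text{for all }\sigma\in\Sigma_j.
\end{equation}
Any $\sigma\in\Sigma_{2R}$, with one more query to find $x$, then completes the proof.

\emph{Step 4: the first coset.} For a character $\chi:E\to\{\pm1\}$, define $\bs\Pi_\chi=2^R|E|^{-1}\sum_{\sigma\in E}\chi(\sigma)\sigma$, acting on $\R^\I$. Orbit sizes divide $2^R$, so $\bs\Pi_\chi$ is an integer matrix. At most $|\I|$ of these matrices are nonzero, and they can be listed orbit by orbit. They preserve the range of $\bs L$ and satisfy
\[
\|\bs\Pi_\chi\|\le2^R,\qquad\bs\Pi_\chi\sigma=\chi(\sigma)\bs\Pi_\chi,\qquad\textstyle\sum_\chi\bs\Pi_\chi=2^R\bs I .
\]
Thus $|\bs\Pi_\chi\beta-\chi(\sigma^*)\bs\Pi_\chi\alpha|\lesssim\zeta$. For each listed $\chi$, query $|\bs\Pi_\chi\beta-\iota\bs\Pi_\chi\alpha|$ for $\iota=\pm1$. Retain the signs whose answer meets the bound guaranteed for $\iota=\chi(\sigma^*)$. Let $\Sigma_0$ consist of the $\sigma\in E$ for which every $\chi(\sigma)$ is retained.

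This is a coset containing $\sigma^*$. For $\sigma\in\Sigma_0$, summing over $\chi$ gives $|2^R(\beta-\sigma\alpha)|\lesssim\zeta$. Lifting to $\R^\I$ and dividing by $2^R$ gives \eqref{eq:inv} for $j=0$.

\emph{Step 5: descent.} Write the elements of $\Sigma_j$ as $\sigma(y)=\sigma_0\prod_{i=1}^h\sigma_i^{y_i}$, with $y\in\F_2^h$ and $h\le\kappa$. Let $\sigma^*=\sigma(y^*)$. Put $\alpha'=\sigma_0\alpha$, $c_0=\beta-\alpha'$ and $c_i=(1-\sigma_i)\alpha'$. By \eqref{eq:inv}, $|c_0|_{\K_j}\lesssim\zeta$, and $|(1-\sigma)\alpha'|_{\K_j}\lesssim\zeta$ for every $\sigma\in\langle\sigma_1,\dots,\sigma_h\rangle$. By Step 3 we can find $\tau_i\in\K_j$ with $|c_i-\tau_i|\lesssim\zeta$, for $0\le i\le h$.

For $\sigma,\sigma'$ in this subgroup,
\[
(1-\sigma\sigma')\alpha'=(1-\sigma)\alpha'+(1-\sigma')\alpha'-(1-\sigma)(1-\sigma')\alpha'.
\]
The last term is $\lesssim\zeta$ in $|\cdot|_{\K_{j+1}}$, because $|(1-\sigma)c|_{\K_{j+1}}\le2|c|_{\K_j}$ for every $c$. Applying the identity at most $h$ times gives, for all $y$,
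\begin{equation}\label{eq:affine}
|\beta-\sigma(y)\alpha-\tau(y)|_{\K_{j+1}}\lesssim\zeta,\qquad\text{where }\tau(y)=\tau_0+\textstyle\sum_iy_i\tau_i .
\end{equation}
Since $2\K_j\subseteq\K_{j+1}$, the map $y\mapsto\tau(y)+\K_{j+1}$ is exactly affine over $\F_2$.

For an affine subspace $Y\subseteq\F_2^h$, the set $\tau(Y)+\K_{j+1}$ is a coset of a subgroup of $\K_0$. One query followed by linear algebra therefore returns a candidate $y\in Y$, with a certified upper bound on $|\tau(y)|_{\K_{j+1}}$. By \eqref{eq:affine}, $|\tau(y^*)|_{\K_{j+1}}\lesssim\zeta$. So if $y^*\in Y$, the certified bound is at most a fixed threshold $\zeta'\lesssim\zeta$.

Start a list with the candidate for $Y=\F_2^h$. The affine hull of the list is cut out by at most $h$ equations. For each of them, query the hyperplane on which it fails. If some candidate meets the threshold $\zeta'$, add it to the list and repeat. The process stops after at most $h$ additions, and it cannot stop while $y^*$ is outside the hull.

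Every $y$ in the final hull is a sum of an odd number of list members, at most $h+1$ of them. Hence $|\tau(y)|_{\K_{j+1}}\le(h+1)\zeta'$. By \eqref{eq:affine}, the image of the hull under $y\mapsto\sigma(y)$ is a coset $\Sigma_{j+1}$ satisfying \eqref{eq:inv}. There are only $2R$ descents, so the total loss is polynomial.
\end{proof}

\subsection{Explanation}
In both regimes, each nonvanishing moment supplies a linear equation for the unknown transformation. With distinct eigenvalues the equation is over $\F_2$. A sign can be read exactly from a slightly noisy moment, so elimination works. With double eigenvalues the equation is over $\T$. A phase always retains its sampling error, and elimination can multiply that error by an exponentially large integer. Thus an error of order $n^{-1/2}$, negligible for estimation, is enough to make a test of exact equality contain an approximate lattice problem.

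\subsection{Relation to \citet{bdmww}}
The connection between lattices and approximate orbit problems for tori is due to \citet{bdmww}. They reduce the closest vector problem to approximating the distance between two explicitly given orbits of a torus action with arbitrary integer weights, and they give exponential-factor algorithms. The statistical problem asks for more. The weights must have bounded degree, and the separation must be inverse polynomial, or a sample would not reveal it. Lemma \ref{lem:encode} secures both. The group also contains reflections, which are the main difficulty in Theorem \ref{thm:equiv}.

Lattice assumptions were used to prove hardness of learning Gaussian mixtures by \citet{clwe}. There, estimation is itself hard, whereas here only the comparison is. \citet{owwz} prove hardness of robust isomorphism for deterministic graphs under an average-case hypothesis.

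\section{Applications}\label{sec:app}

\subsection{Two-Graph Hypothesis Testing}

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} holds, and fix $3\le R\le\infty$ and $m\ge1$. An efficient test for all distributions of multiplicity at most $m$ exists if and only if $m=1$. The same is true for aligners. If running time is ignored, $n=\mathrm{poly}(d,1/\gamma,1/\eps)$ vertices suffice for every $m$.
\end{corollary}

\begin{proof}
We have $\mmd_3\le\mmd_R\le\mmd_\infty$. The positive statements follow from Theorem \ref{thm:easy}. For $m\ge2$ the class contains $\mathcal H_d$, and Theorem \ref{thm:hard} with $d=O(s^3)$ and $n=\mathrm{poly}(d)$ would contradict Assumption \ref{ass}.
\end{proof}

A subexponential version of the assumption brings the rank down to a power of $\log n$.

\begin{corollary}
Suppose that for some $a\in(0,1)$, $\mathrm{GapCVP}$ with factor $2^{s^a}$ cannot be decided in randomized time $O(2^{s^a})$. Let $n=\lceil\exp(d^{a/6})\rceil$. Then no $\mathrm{poly}(n)$-time algorithm is a $(3,d^{-8})$-test for $\mathcal H_d$ for all large odd $d$.
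\end{corollary}

\begin{proof}
With $d=O(s^3)$, both the time and the factor in Theorem \ref{thm:hard}(a) are $\exp(O(s^{a/2}))$.
\end{proof}

In this regime exhaustive search detects separation $n^{-1/2}\mathrm{polylog}(n)$, while polynomial-time tests fail at separation $1/\mathrm{polylog}(n)$.

\subsection{Other Methods and Other Distances}
The lower bounds apply to all algorithms, including those based on optimal transport, subgraph counts or neural networks. They also rule out efficient rules for choosing a canonical eigenbasis in each graph separately, since a rule that made the two embeddings agree would be an aligner.

The hardness does not depend on our choice of distance either. Because $\psi$ is $1$-Lipschitz, the hard alternatives are at least $d^{-8}$ apart in the orthogonal Wasserstein distance of \citet{lei}. Under any coupling, the difference of their edge probability kernels then has $L^2$ norm at least $cd^{-9}$, by the Procrustes inequality of \citet[Lemma 5.4]{tu}. This difference has rank at most $2d$, and its cut norm is at least a quarter of the fourth power of its operator norm \citep[Lemma 8.12]{lovasz}. So the alternatives are separated by an inverse polynomial in $d$ in cut distance as well.

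\section{Conclusion}
The two sources of nonidentifiability have very different computational costs. Model-based nonidentifiability involves a noncompact group, yet one eigendecomposition reduces it to a choice of bases. Subspace nonidentifiability involves a compact group, yet resolving it is as hard as approximating the closest vector problem as soon as eigenvalues come in pairs. Under Assumption \ref{ass}, this gives a precise sense to the assertion of \citet{atp} that it cannot be controlled, and it shows that the customary hypothesis of distinct eigenvalues cannot simply be dropped.

We have not optimized the exponents of $d$ and $\gamma$. The converse in Theorem \ref{thm:equiv} is proved for multiplicity two and finite $R$. We do not know whether a lattice algorithm would also suffice for larger multiplicities or for $R=\infty$.

\end{document}
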